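\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\SetEndCharOfAlgoLine{}
\title{Almost linear lower bounds for testing\\ cluster structure of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded degree graph is $(k,\phi)$-clusterable if its vertices split into at most $k$ sets, each inducing a subgraph of conductance at least $\phi$. A tester must accept such graphs and reject those that are $\epsilon$-far from $(k,\phi^*)$-clusterable. We ask whether the threshold $\phi^*$ can be chosen independently of $k$ and $\epsilon$, and we show that it cannot, even with almost linearly many queries. For every $\delta>0$ there are a degree bound and constants $\phi,C>0$ such that every tester needs $n^{1-\delta}$ queries when $\phi^*\ge C\log\log k/\log k$ and $\epsilon\le\phi^*/10$. In the best previous lower bound, due to Chiplunkar et al., the exponent tends to $1/2$ as $\phi^*$ tends to $0$. Our threshold is optimal up to the factor $\log\log k$: for $\phi^*=\mu/\log k$ and $\epsilon=\phi^*/10$, about $n^{1/2+O(\mu)}$ queries suffice.
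\end{abstract}

\section{Introduction}

We work in the bounded degree model of Goldreich and Ron \cite{GR}. An algorithm is given a graph $G=(V,E)$ with $n$ vertices and maximum degree at most $d$, and one query reveals one entry of the adjacency list of one vertex. The graph is \emph{$\epsilon$-far} from a property if no graph of maximum degree at most $d$ with the property can be reached by inserting and deleting at most $\epsilon dn$ edges.

The \emph{inner conductance} of a set $C\subseteq V$ is the minimum of $e(S,C\setminus S)/(d|S|)$ over nonempty $S\subset C$ with $|S|\le|C|/2$; for a single vertex it is $1$. Following Silwal and Tidor \cite{ST}, we call $G$ \emph{$(k,\phi)$-clusterable} if $V$ has a partition into at most $k$ sets of inner conductance at least $\phi$. Nothing is required of the edges between the sets. The task is to tell these graphs from graphs that are $\epsilon$-far from $(k,\phi^*)$-clusterable. We call $\phi^*$ the \emph{threshold}. A larger threshold is a stronger guarantee.

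The case $k=1$ is expansion testing. Czumaj and Sohler \cite{CS} obtained a threshold of order $\phi^2/\log n$. Kale and Seshadhri \cite{KS} and Nachmias and Shapira \cite{NS} raised it to order $\mu\phi^2$, for every $\epsilon$, using about $n^{1/2+\mu}$ queries. For general $k$, Czumaj, Peng, and Sohler \cite{CPS} obtained a threshold of order $\phi^2\epsilon^4/\log n$, assuming in addition that few edges leave each cluster. Silwal and Tidor dropped this assumption and the factor $\log n$ for $k=2$, reaching $\mu\phi^2\epsilon^2$ with about $n^{1/2+O(\mu)}$ queries. At the same time Chiplunkar et al.\@ \cite{CKKMP} did so for every $k$. Their threshold has order $\mu\phi^2\epsilon^2/k^2$, or $\mu\phi^2\epsilon^2/\log(k/\epsilon)$ if only graphs far from having $2k$ clusters must be rejected.

These results suggest a question. Has the logarithm been removed, or has it been replaced by a function of the number of clusters? More precisely, is there a threshold depending only on $d$ and $\phi$, as there is for $k=1$, at which every $k$ and $\epsilon$ can be handled with $f(k,\epsilon)\,n^{0.99}$ queries? The known lower bounds do not exclude this. They are $\Omega(\sqrt n)$ \cite{GR} and $n^{1/2+\Omega(\phi^*)}$ \cite{CKKMP}, and both come from the case $k=1$. Peng and Shen \cite{PS} recently proved lower bounds for the different problem of detecting a single large induced expander.

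Our main result is a negative answer. For every $\delta>0$ there are $d$, $\phi$ and $C$ such that $n^{1-\delta}$ queries are necessary whenever
\[
\phi^*\ge C\,\frac{\log\log k}{\log k}\qquad\text{and}\qquad \epsilon\le\frac{\phi^*}{10}.
\]
This holds from constant $k$ up to $k=n^{\delta/5}$. At the upper end it says that the factor $\log n$ cannot be removed, apart from a factor $\log\log n$. The bound also holds if the tester need only reject graphs that are far from having $n^{\delta/5}$ clusters.

Some restriction on $\epsilon$ is unavoidable. A large connected graph can be given conductance $\phi^*$ with $O(\phi^*n)$ changes, by cutting it into connected pieces of size $\Theta(1/\phi^*)$ and joining them along an expander (compare \cite{KRS}). The testers quoted above for $k\ge2$ do not cover $\epsilon=\phi^*/10$, so we also derive from \cite{CKKMP} a tester that does. For fixed $d$ and $\phi$ it reaches the threshold $\mu/\log k$ with about $n^{1/2+O(\mu)}$ queries. Thus the exponent of the query complexity rises from near $1/2$ to near $1$ while $\phi^*$ changes by a factor $O(\log\log k)$.

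We do not close this last gap. Our $d$ and $\phi$ depend on $\delta$. Also, most edges of our clusterable graphs run between clusters, so the lower bound concerns the definition of \cite{ST,CKKMP} and not the stricter one of \cite{CPS}.

The proof builds on several earlier ideas. Hiding a partition in masked edge labels on a random graph is the NoisyParities method of \cite{CKKMP}. The hypercube is the standard obstruction to expander decompositions, and Moshkovitz and Shapira \cite{MS} gave sparse graphs in which every subgraph expands poorly. Charging what an algorithm learns to the collisions it finds appears in \cite{CRSS}, and nesting such arguments to raise an exponent appears in \cite{BRR}. The new difficulty is that our far graphs must look as if they were made of good expanders, while no partition can combine these apparent expanders into large clusters.

We describe the construction, \textbf{Hard-Instance}, in Section \ref{sec:construction}. Sections \ref{sec:completeness} and \ref{sec:soundness} show that its two outputs are clusterable and far from clusterable, and Section \ref{sec:queries} shows that they are hard to distinguish. The tester is in Section \ref{sec:tester}.

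\subsection{Definitions}

\begin{definition}[Tester]
A \emph{$(k,\phi,k',\phi^*,\epsilon)$-tester} accepts each $(k,\phi)$-clusterable graph, and rejects each graph that is $\epsilon$-far from $(k',\phi^*)$-clusterable, in both cases with probability at least $2/3$. It may be adaptive.
\end{definition}

\begin{definition}[Lift]
Let $\Gamma$ be a multigraph on $[N]$, let $F$ be a vector space over $\F_2$, and give each edge $e$ a \emph{label} $\sigma(e)\in F$. The \emph{lift} has vertex set $[N]\times F$. For each edge $e$ from $v$ to $w$ and each $x\in F$, it has an edge joining $(v,x)$ to $(w,x+\sigma(e))$.
\end{definition}

Our graphs are lifts of a random graph whose edges have hidden levels $1,\dots,r+1$. The two outputs differ only at the last level, and an algorithm must find a cycle at that level to see the difference. The other levels serve as noise. Uniformly random noise would make the whole graph an expander. We therefore let each noise edge move in several hypercubes at once, flipping $1,2,4,\dots,D$ of their $D$ coordinates. A set that is confined to a small ball in one cube has few noise edges on its cycles, and this makes it cheap to confine the set in the next cube.

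Logarithms are to base $2$. In a multigraph, a loop or a pair of parallel edges counts as a cycle. A single vertex counts as $2$-edge-connected. The \emph{$2$-core} is the largest subgraph of minimum degree at least $2$.

\subsection{Preliminary Results}

The \emph{edge expansion} of a multigraph is the minimum of $e(S,V\setminus S)/|S|$ over $0<|S|\le|V|/2$.

\begin{proposition}[Cheeger's inequality, see \cite{HLW}]\label{prop:cheeger}
If a multigraph has maximum degree at most $d$ and edge expansion $h$, then the second smallest eigenvalue of its unnormalized Laplacian lies between $h^2/(2d)$ and $2h$.
\end{proposition}

\begin{proposition}[Robbins \cite{Robbins}]\label{prop:robbins}
Every $2$-edge-connected graph has a strongly connected orientation.
\end{proposition}

\begin{proposition}\label{prop:trees}
Let $L$ be a positive integer. The vertices of a tree with maximum degree at most $d$ and at least $L$ vertices can be partitioned into subtrees with between $L$ and $2dL$ vertices.
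\end{proposition}
\begin{proof}
Root the tree and repeatedly remove a lowest rooted subtree with at least $L$ vertices. It has at most $dL$ vertices. When fewer than $L$ vertices remain, add them to the last subtree removed.
\end{proof}

The next result is used only in Section \ref{sec:tester}. Here $\vol(S)$ is the sum of the degrees in $S$. Inner conductance is normalized by volume in \cite{CKKMP}, and a graph that is $(k,\phi)$-clusterable in our sense is so in theirs.

\begin{theorem}[Theorem 1 in \cite{CKKMP}]\label{thm:partition}
Fix $d$, and let $\psi\le\phi^2/480$ and $\beta>0$. There is an algorithm making $n^{1/2+O(\psi/\phi^2)}\poly(k,1/\phi,1/\beta,\log n)$ queries that, with probability at least $2/3$, accepts if $G$ is $(k,\phi)$-clusterable and rejects if $G$ has $k+1$ disjoint sets $S$ with
\[
\vol(S)\ge\frac{\beta\vol(V)}{k+1}\qquad\text{and}\qquad e(S,V\setminus S)\le\psi\vol(S).
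\]
\end{theorem}

\section{Construction}\label{sec:construction}

Fix $\delta\in(0,1)$. The following parameters depend only on $\delta$:
\[
r=\lceil4/\delta\rceil,\qquad \gamma=\frac1{r+1},\qquad d_{r+1}=12,\qquad d_i=d_{i+1}(2d_{i+1})^{18/\gamma}\ \ (i\le r),\qquad d=2d_1.
\]
Let $n$ be a large power of two, and let $k\le k'\le n^{\delta/5}$ with $k$ large in terms of $\delta$. Let $D$ be the largest power of two with $rD\log(2D)\le\log k$. Then $D=\Theta(\log k/\log\log k)$.

For $i\le r$, let $F_i$ be a product of copies of $\F_2^D$, one for each $b\in\{1,2,4,\dots,D\}$. We call the copy indexed by $b$ the \emph{cube $(i,b)$} and give it the Hamming metric. Let $F_{r+1}$ be a vector space over $\F_2$ with $k'\le|F_{r+1}|<2k'$. Put $F=F_1\times\dots\times F_{r+1}$ and $N=n/|F|$. Since $|F|\le2n^{2\delta/5}$, for large $n$ we have
\begin{equation}\label{eq:parameters}
|F_1\times\dots\times F_r|\le k,\qquad Dk'\le|F|\le N,\qquad dn^{1-\delta}\le N^{1-2\gamma}.
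\end{equation}
We write $\sigma_j(e)$ for the component of $\sigma(e)$ in $F_j$. All random choices below are independent and uniform.

\begin{algorithm}[ht]
Choose permutations $\pi_1,\dots,\pi_{d_1}$ of $[N]$. For $v\in[N]$ and $a\in[d_1]$, the \emph{base graph} $\Gamma$ has an edge $(v,a)$ with tail $v$ and head $\pi_a(v)$.\;
For each $v$ and $i\le r$, choose a $d_{i+1}$-element subset $J_i(v)$ of $[d_i]$. Put $I_1(v)=[d_1]$, and let $I_{i+1}(v)$ consist of the elements of $I_i(v)$ whose ranks in $I_i(v)$ lie in $J_i(v)$.\;
Let $\Gamma_i$ consist of the edges $(v,a)$ with $a\in I_i(v)$. The \emph{level} of an edge is the largest $i$ such that it lies in $\Gamma_i$.\;
For an edge $e$ of level $i$, put $\sigma_j(e)=0$ for $j<i$, and choose $\sigma_j(e)\in F_j$ at random for $j>i$.\;
If $e$ has level $i\le r$, let $\sigma_i(e)$ be a random vector of Hamming weight $b$ in each cube $(i,b)$.\;
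If $e$ has level $r+1$, choose $\sigma_{r+1}(e)\in F_{r+1}$ at random in the \yes{} case, and put $\sigma_{r+1}(e)=0$ in the \no{} case.\;
Let $G$ be the lift of $\Gamma$, with loops deleted and parallel edges merged.\;
Choose $z(v)\in F$ for each $v$. Output $G$ with each vertex $(v,x)$ renamed $(v,x+z(v))$, and with adjacency lists sorted by the new names.\;
\caption{$\textbf{Hard-Instance}(n,k,k',\yes/\no)$}
\end{algorithm}

The output is a simple graph of maximum degree at most $d$. The directions of the edges of $\Gamma$ serve only to index them; paths and cycles are undirected. We can now state our results.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\delta\in(0,1)$, let $d$ be as above and let $\phi=1/(36d^3)$. There are constants $C$ and $k_0$ such that the following holds. Let $n$ be a power of two, let $k_0\le k\le k'\le n^{\delta/5}$, and let
\[
\phi^*\ge C\,\frac{\log\log k}{\log k},\qquad 0<\epsilon\le\frac{\phi^*}{10}.
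\]
Then, as $n\to\infty$ and uniformly in the other parameters:
\begin{enumerate}
\item The \yes{} output of \textbf{Hard-Instance} is $(k,\phi)$-clusterable with probability $1-o(1)$.
\item The \no{} output is $\epsilon$-far from $(k',\phi^*)$-clusterable with probability $1-o(1)$.
\item For an algorithm making at most $n^{1-\delta}$ queries, the probabilities of accepting the two outputs differ by $o(1)$.
\end{enumerate}
Consequently, for large $n$, every $(k,\phi,k',\phi^*,\epsilon)$-tester makes more than $n^{1-\delta}$ queries.
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $d\ge4$ there is $\mu_0>0$ such that the following holds. Let $k\ge2$ and $\phi,\phi^*\in(0,1]$, and suppose that
\[
\mu:=\frac{\phi^*\log(k/\phi^*)}{\phi^2}\le\mu_0,\qquad \epsilon\ge\frac{\phi^*}{10}.
\]
Then there is a $(k,\phi,k,\phi^*,\epsilon)$-tester making $n^{1/2+O(\mu)}\poly(k,1/\phi^*,\log n)$ queries. The implied constants depend only on $d$.
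\end{theorem}

\section{Proof of Main Theorem}

In this section implied constants depend only on $\delta$, and ``with high probability'' means with probability $1-o(1)$. The renaming in step 8 plays no role until Section \ref{sec:queries}.

\subsection{Completeness: the \texorpdfstring{\yes{}}{YES} graph is clusterable}\label{sec:completeness}

The clusters are the sets $[N]\times\{x\}\times F_{r+1}$ for $x\in F_1\times\dots\times F_r$. By \eqref{eq:parameters} there are at most $k$ of them. We reduce their expansion to that of two-sheeted lifts, using the usual decomposition by characters (see \cite{BL}).

\begin{lemma}\label{lem:completeness}
In the \yes{} case, with high probability every cluster has inner conductance at least $1/(36d^3)$.
\end{lemma}
\begin{proof}
Condition on the sets $I_i(v)$. Fix a character $\chi\colon F_{r+1}\to\{\pm1\}$. Consider pairs $(S,f)$ with $S\subseteq[N]$, $|S|=u\ge1$ and $f\colon S\to\{\pm1\}$. If $\chi$ is trivial, we require $u\le N/2$ and $f\equiv1$, and put $p=u/N$. Otherwise put $p=u/(2N)$. In both cases $p\le1/2$, and there are at most $(\mathrm e/p)^u$ pairs.

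There are $12u$ edges of $\Gamma_{r+1}$ with tail in $S$. Call such an edge $e$, from $v$ to $w$, \emph{kept} if $w\in S$ and $f(v)f(w)=\chi(\sigma_{r+1}(e))$. Any $11u$ given edges are all kept with probability at most $p^{11u}$. So the probability that some pair with $|S|=u$ keeps at least $11u$ edges is at most
\[
(\mathrm e/p)^u(12\mathrm e)^up^{11u}\le p^{3u}\le u^3\,8^{1-u}N^{-3}.
\]
Sum over $u$ and over the at most $N$ characters. With high probability, every pair $(S,f)$ has at least $|S|$ edges that are not kept, for every $\chi$.

For nontrivial $\chi$, consider the two-sheeted lift of $\Gamma_{r+1}$ with signs $\chi(\sigma_{r+1}(e))$. Let $A$ be a set of at most $N$ of its vertices. Let $S_1$ and $S_2$ be the sets of base vertices with exactly one and exactly two copies in $A$. On $S_1$, let $f$ record the copy that lies in $A$. Each edge not kept by $(S_1,f)$ has a lift leaving $A$. So does each edge leaving $S_2$, and $|S_2|\le N/2$. Hence at least $\max(|S_1|,|S_2|)\ge|A|/3$ edges leave $A$. By Proposition \ref{prop:cheeger}, this lift has spectral gap at least $1/(18d)$.

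The Laplacian of the lift of $\Gamma_{r+1}$ by all of $F_{r+1}$ is a direct sum of blocks, one for each character. The two-sheeted lift for $\chi$ consists of the trivial block and the block of $\chi$. So the full lift also has spectral gap at least $1/(18d)$, and its edge expansion is at least $1/(36d)$. Each cluster is spanned by a copy of this lift. Merging parallel edges loses at most a factor $d$, and the normalization of conductance loses another.
\end{proof}

\subsection{Soundness: the \texorpdfstring{\no{}}{NO} graph is far from clusterable}\label{sec:soundness}

We show that every large vertex set of the \no{} graph has a sparse balanced cut. The argument has three steps.
\begin{itemize}
\item A random step from inside a small Hamming ball almost always moves away from the center. In Lemma \ref{lem:drift} we deduce that a $2$-edge-connected subgraph has few edges that make such a step inside a ball.
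\item In Lemma \ref{lem:step} we delete edges so as either to split a given set or to confine its main $2$-edge-connected part to a ball in one cube.
\item In Lemma \ref{lem:cut} we do this for all the cubes in turn. Lemma \ref{lem:drift} bounds the total cost.
\end{itemize}

We first discard short cycles. Put $g=\lfloor\log N/(2\log d)\rfloor$. The expected number of cycles of length $j\le g$ in $\Gamma$ is at most $(dN)^j(N-j)^{-j}\le2d^j\le2\sqrt N$. So with high probability at most $N^{2/3}$ base edges lie on such cycles. Let $G_0$ be the lift of the remaining base edges. Its edges inherit their levels from $\Gamma$. Since $D\le\log n$, with high probability
\begin{equation}\label{eq:short}
|E(G)\setminus E(G_0)|\le N^{2/3}|F|\le n/D.
\end{equation}

For $c\in F$, say that a vertex $(v,x)$ is \emph{near $c$} in a cube if $x$ and $c$ are at distance at most $D/20$ in that cube. If $f$ is an edge of $G_0$ of level $i\le r$, let $w_c(f)$ be the sum of all $b$ such that both ends of $f$ are near $c$ in the cube $(i,b)$. If $f$ has level $r+1$, let $w_c(f)=0$.

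\begin{lemma}\label{lem:drift}
With high probability, every $c\in F$ and every $2$-edge-connected subgraph $B$ of $G_0$ satisfy
\[
\sum_{f\in E(B)}w_c(f)=O(|E(B)|).
\]
\end{lemma}
\begin{proof}
Condition on $\Gamma$ and the levels. Fix $c$. If a lifted edge of level $i\le r$ is given a direction, call it \emph{$b$-inward} when, in the cube $(i,b)$, it starts near $c$ and does not increase the distance to $c$.

Fix a vertex $(v,x)$ and a subtree of $\Gamma$ that contains $v$ and has at most $g$ edges. Lift the subtree starting from $(v,x)$, and direct it away from this root. Let $Y$ be the sum of $b$ over all pairs $(f,b)$ such that $f$ is a $b$-inward edge of the lifted tree.

Expose the labels from the root outward, one cube at a time. For an edge to be $b$-inward, at least half of its $b$ flipped coordinates must lie in an already determined set of at most $D/20$ coordinates. This has conditional probability at most $2^b20^{-b/2}\le2^{-b}$. Therefore
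\[
\Ex\,2^{Y/2}\le\prod_{b=1,2,4,\dots}\bigl(1+2^{-b/2}\bigr)^g\le5^g\le N,
\]
and $\Pr[Y>12\log N]\le N^{-5}$. There are at most $N$ choices of $c$ and at most $N^2$ roots. A subtree is described by a walk of length at most $2g$, so there are at most $2d^{2g}\le2N$ subtrees for each root. With high probability, $Y\le12\log N$ for all these choices. Assume that this holds.

Now let $B$ have at least one edge. It contains a cycle, so $|E(B)|>g$. Give $B$ a strongly connected orientation by Proposition \ref{prop:robbins}. Each pair $(f,b)$ counted in $\sum_f w_c(f)$ is $b$-inward for at least one direction of $f$. After reversing the whole orientation if necessary, the inward pairs carry at least half of this sum.

Take a spanning tree of $B$ directed away from a root. Add every other edge as a pendant edge at its starting vertex. This gives a tree with $|E(B)|$ edges, all directed away from the root. Apply Proposition \ref{prop:trees} with $L=\lfloor g/(2d)\rfloor$, and add to each piece the edge entering it. The edges are now divided among $O(|E(B)|/g)$ directed subtrees, each with at most $g$ edges.

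Each such subtree projects injectively to $\Gamma$. Indeed, the projection is injective on the edges at each vertex, and the base edges involved lie on no cycle of length at most $g$. So each subtree carries inward weight at most $12\log N=O(g)$. Summing over the subtrees proves the lemma.
\end{proof}

Fix a set $C\subseteq V$ with $|C|\ge2$. Call a set of vertices \emph{giant} if it has more than $\frac34|C|$ elements. Call a spanning subgraph $H$ of $G_0[C]$ \emph{robust} if it has a giant component, and still has one after the deletion of any single edge.

Let $H$ be robust, with giant component $X$. Each bridge of $X$ has a giant side, and we direct it toward that side. In the tree formed by the bridges and the $2$-edge-connected components of $X$, no node has two outgoing edges. So exactly one $2$-edge-connected component lies on the giant side of every bridge. We call it the \emph{heart} of $H$.

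If $H'\subseteq H$ are both robust, then the heart of $H'$ is contained in the heart of $H$. Otherwise, being $2$-edge-connected and contained in $X$, it would lie on the small side of a bridge of $X$. The giant component of $H'$ would then contain this bridge, and the heart of $H'$ would not be on its giant side.

The two cases in the next proof follow a familiar dichotomy from the rounding of sparsest cut \cite{LR}.

\begin{lemma}\label{lem:step}
Let $H$ be robust and let $(i,b)$ be a cube. Suppose that the heart of $H$ has no edges of level less than $i$ and has $y$ edges of level $i$. Then we can delete $O(yb/D)$ edges so that either the result is not robust, or its heart lies in a ball of radius $D/20$ in the cube $(i,b)$.
\end{lemma}
\begin{proof}
Let $X$ be the giant component. All paths from a vertex $u\in X$ to the heart enter it at the same vertex. Let $p(u)$ be the position of that vertex in the cube $(i,b)$. Along the $y$ level $i$ edges of the heart, $p$ changes in $b$ coordinates. Along all other edges of $X$ it does not change.

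Suppose first that some ball of radius $D/40$ contains $p(u)$ for at least $|C|/4$ vertices $u$. Choose $\rho$ uniformly in $[D/40,D/20]$, and delete the edges along which $p$ leaves the concentric ball of radius $\rho$. Some $\rho$ deletes at most $40yb/D$ edges. The vertices of $X$ mapped outside this ball do not form a giant set, so any remaining giant component is mapped inside it. A new heart is contained in the old one, where $p$ is the true position. This gives the conclusion.

Suppose now that there is no such ball. Two independent uniform vertices of $X$ then have images at distance more than $D/40$ with probability at least $2/3$. Choose $200$ coordinates independently at random, and delete every edge along which $p$ changes in one of them. The two vertices end in different components with probability at least $\frac23(1-\mathrm e^{-5})>0.66$. For a choice of coordinates that leaves a giant component, this probability is at most $7/16$. So with probability more than $1/5$ no giant component remains. By Markov's inequality, at most $1000yb/D$ edges are deleted with probability at least $4/5$. Some choice has both properties.
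\end{proof}

\begin{lemma}\label{lem:cut}
In the \no{} case, with high probability every set $C$ with $|C|\ge2$ can be divided into two sides, each of size at least $|C|/4$, with $O(|C|/D+N)$ edges of $G_0$ between them.
\end{lemma}
\begin{proof}
Assume the conclusion of Lemma \ref{lem:drift}. It suffices to delete $O(|C|/D+N)$ edges from $G_0[C]$ so that no component is giant, since the components can then be grouped into two sides of the required size.

Start with $H=G_0[C]$. For $i=1,\dots,r$, and for each $i$ in the order $b=1,2,4,\dots,D$, apply Lemma \ref{lem:step} to the cube $(i,b)$. If at any time $H$ is not robust, delete at most one more edge and stop. Let $y_{i,b}$ be the number of level $i$ edges in the heart after step $(i,b)$, or $0$ if we have stopped. We have $y_{i,D}=0$, because the ends of a level $i$ edge are at distance $D$ in the cube $(i,D)$. Hence the hypothesis of Lemma \ref{lem:step} holds at every step.

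Step $(i,1)$ deletes $O(|C|/D)$ edges, and step $(i,2b)$ deletes $O(b\,y_{i,b}/D)$ edges. Choose $c\in F$ to agree in each cube with the center of the ball found there, if any. All the hearts are subgraphs of the initial heart $B$, so
\[
\sum_{i,b}b\,y_{i,b}\le\sum_{f\in E(B)}w_c(f)=O(|C|).
\]
All the steps together therefore delete $O(|C|/D)$ edges.

If $H$ is still robust at the end, all edges of its heart have level $r+1$. These edges have label $0$ in the \no{} case, so the heart has at most $N$ vertices. Delete the at most $dN$ edges that meet it. Each remaining component is a single vertex, or lies on the small side of a bridge, or lies outside the former giant component. None is giant.
\end{proof}

\begin{lemma}\label{lem:soundness}
If the constant $C$ in Theorem \ref{thm:main} is large enough, then with high probability the \no{} graph is $\epsilon$-far from $(k',\phi^*)$-clusterable.
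\end{lemma}
\begin{proof}
Suppose that changing at most $\epsilon dn$ edges gives a graph with a partition into at most $k'$ sets of inner conductance at least $\phi^*$. Apply Lemma \ref{lem:cut} to each set with at least two vertices, and count the edges of the changed graph in all these cuts. By \eqref{eq:short},
\[
\frac{\phi^*d(n-k')}{4}\le O\Bigl(\frac nD+k'N\Bigr)+\frac nD+\epsilon dn.
\]
We have $k'N\le n/D$ by \eqref{eq:parameters}. Also $k'\le n/5$ and $\epsilon\le\phi^*/10$. It follows that $\phi^*=O(1/D)=O(\log\log k/\log k)$, a contradiction.
\end{proof}

\subsection{Indistinguishability: no cycle of the last level is found}\label{sec:queries}

After the renaming, the output is obtained from the lift with the \emph{masked labels}
\[
\tau(e)=\sigma(e)+z(v)+z(w),
\]
where $v$ and $w$ are the ends of $e$. A query at $(v,x)$ can be answered from the base edges at $v$ and their masked labels. By \eqref{eq:parameters}, it is therefore enough to consider a deterministic algorithm that explores at most $Q=\lfloor N^{1-2\gamma}\rfloor$ base edges. At each step it asks for a new value $\pi_a(v)$ or $\pi_a^{-1}(v)$, for any $v$ and $a$, and receives the edge with its masked label.

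At any time, let $E_i$ be the graph on $[N]$ formed by the explored edges of $\Gamma_i$. Let $Z_i$ be the set of edges that lie on cycles of $E_i$. An edge of $\Gamma_i$ is \emph{$i$-closing} if its ends were already connected in $E_i$ when it was explored. At the end, let $s_i$ be the number of $i$-closing edges, and let $M_i$ be the largest size of a component of $E_i$. We argue as follows.
\begin{itemize}
\item The algorithm learns about $\Gamma_{i+1}$ only on cycles of $E_i$ (Lemma \ref{lem:simulate}).
\item Hence $M_{i+1}$ cannot be much larger than $s_i$ (Lemmas \ref{lem:balls} and \ref{lem:components}).
\item The base graph is random, so $s_i$ is much smaller than $M_i$. After $r$ rounds no cycles are left (Lemma \ref{lem:nocycle}).
\end{itemize}

\begin{lemma}\label{lem:simulate}
In both cases the answers can be generated by a simulator that uses its own random coins, reads only the queried entries of the permutations, and reads $J_i(v)$ only when $v$ lies on a cycle of $E_i$. The \yes{} and \no{} simulators act identically as long as $E_{r+1}$ is a forest.
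\end{lemma}
\begin{proof}
Condition on $\Gamma$ and the levels, and consider a fixed set of explored edges. The components $\tau_1,\dots,\tau_{r+1}$ of their masked labels are independent. If $e\notin\Gamma_i$, then $\sigma_i(e)$ is uniform, so $\tau_i(e)$ is uniform and independent of the other values. If $e$ is a bridge of $E_i$, then adding a fixed element of $F_i$ to $z$ on one side of $e$ preserves the distribution. Among the edges of $E_i$ this changes only the label of $e$.

Thus the values $\tau_i(e)$ for $e\notin Z_i$ are independent and uniform, and independent of the values on $Z_i$. For $i\le r$, the distribution on $Z_i$ depends only on $Z_i$ and $Z_i\cap\Gamma_{i+1}$. For $i=r+1$, it depends only on $Z_{r+1}$ and on the case.

The simulator computes $Z_1$ from the explored graph. Given $Z_i$, it finds $Z_i\cap\Gamma_{i+1}$ by reading $J_1(v),\dots,J_i(v)$ for the tails $v$ of the edges of $Z_i$. These vertices lie on cycles of each of $E_1,\dots,E_i$. The set $Z_{i+1}$ consists of the edges on cycles of $Z_i\cap\Gamma_{i+1}$. So after each query the simulator knows the joint distribution of the masked labels on the explored edges. It samples the new label conditionally on the earlier ones.

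Adaptivity does not affect this conditional distribution. Given $\Gamma$ and the levels, the event that a particular transcript occurs is exactly the event that its edges carry the labels recorded in it. Finally, the case matters only when $Z_{r+1}$ is nonempty.
\end{proof}

We analyze either simulator from now on. For $i\le r$ put
\[
\lambda_i=\left\lceil\frac{\gamma\log N}{6\log(2d_{i+1})}\right\rceil.
\]
The choice of the degrees gives
\begin{equation}\label{eq:lambda}
(d_{i+1}/d_i)^{\lambda_i}\le N^{-3},\qquad (2d_{i+1})^{3\lambda_i}=O(N^{\gamma/2}).
\end{equation}

\begin{lemma}\label{lem:balls}
For $i\le r$, with high probability every ball of radius $3\lambda_i$ in $\Gamma_{i+1}$ has $O(N^{\gamma/2}\log^2N)$ vertices.
\end{lemma}
\begin{proof}
Condition on $\Gamma$. Any $t$ given edges all lie in $\Gamma_{i+1}$ with probability at most $(d_{i+1}/d_1)^t$. Put $R=3\lambda_i$ and $q=\lceil2\log N\rceil$, and let $W$ be the size of the ball of radius $R$ around a fixed vertex.

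A sequence of $q$ vertices in the ball is joined to the center by a subtree of a breadth-first search tree. Build this subtree in $q$ stages. Each stage starts at one of at most $qR+1$ existing vertices and reaches the next vertex of the sequence along $t\le R$ new edges. These edges can be chosen in at most $(2d_1)^t$ ways. Hence
\[
\Ex\,W^q\le\Bigl((qR+1)\sum_{t=0}^R(2d_{i+1})^t\Bigr)^q.
\]
By Markov's inequality, $W$ exceeds $4(qR+1)(2d_{i+1})^R$ with probability at most $2^{-q}\le N^{-2}$. A union bound and \eqref{eq:lambda} finish the proof.
\end{proof}

\begin{lemma}\label{lem:components}
For $i\le r$, with high probability $M_{i+1}=O\bigl((s_i+1)N^{\gamma/2}\log^2N\bigr)$.
\end{lemma}
\begin{proof}
Call a path in the final graph $E_i$ \emph{fresh} if, just after the last of its edges is explored, none of its vertices lies on a cycle of $E_i$. At that moment all its edges are bridges. So its ends have just become connected in $E_i$, and it is the only path between them.

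Condition on $\Gamma$ and on all $J_j(v)$ with $j\ne i$. This fixes $\Gamma_i$. For a given pair of vertices, stop when they first become connected in $E_i$. Suppose that they are joined by a fresh path with $\lambda_i$ edges. By Lemma \ref{lem:simulate}, the sets $J_i(v)$ on this path have not been read, so they are still independent and uniform. The path lies in $\Gamma_{i+1}$ with conditional probability at most $(d_{i+1}/d_i)^{\lambda_i}\le N^{-3}$. By a union bound over pairs, with high probability no fresh path with $\lambda_i$ edges lies in $\Gamma_{i+1}$. Assume that this holds.

Let $K$ be the $2$-core of the final graph $E_i$. Let $T$ consist of the ends of the $i$-closing edges and the vertices of degree at least $3$ in $K$. Removing the $i$-closing edges leaves a forest, so $\sum_{v\in K}(\deg_K(v)-2)\le2s_i$. Hence $|T|\le4s_i$.

Consider a path in $E_i$ that avoids $T$. If two of its vertices lie in $K$, so does the subpath between them. Its vertices therefore form at most three consecutive sections, of which only the middle one lies in $K$. The vertices of the outer sections never lie on cycles, so all subpaths of these sections are fresh. The vertices of the middle section have degree $2$ in $K$, so a cycle through any of them contains the entire section. The edge that first completes such a cycle is $i$-closing, and thus is not in the section. All edges of the section were explored before it. Hence all subpaths of the middle section are fresh as well.

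It follows that no path in $E_{i+1}$ with $3\lambda_i+1$ vertices avoids $T$. So each component of $E_{i+1}$ either has diameter less than $3\lambda_i$, or is covered by the balls of radius $3\lambda_i$ in $\Gamma_{i+1}$ around the vertices of $T$. Now apply Lemma \ref{lem:balls}.
\end{proof}

\begin{lemma}\label{lem:nocycle}
With high probability $E_{r+1}$ is a forest at the end of the exploration.
\end{lemma}
\begin{proof}
Condition on all the sets $J_i(v)$. The answer to a new query at $v$ is uniform among at least $N-Q\ge N/2$ vertices. The new edge can be $i$-closing only if the answer lies in the current component of $v$ in $E_i$. Components only grow, so for every number $m$,
\begin{equation}\label{eq:closing}
\Ex\bigl[s_i\,\mathbf 1\{M_i\le m\}\bigr]\le\frac{2Qm}{N}\le2mN^{-2\gamma}.
\end{equation}

Put $m_i=N^{1-(i-1)\gamma}$. We show by induction that $M_i\le m_i$ with high probability. This is trivial for $i=1$. Suppose that it holds for some $i\le r$. By \eqref{eq:closing} and Markov's inequality, with high probability $s_i\le m_iN^{-2\gamma}\log N$. Since $m_i\ge N^{2\gamma}$, Lemma \ref{lem:components} gives
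\[
M_{i+1}=O\bigl(m_iN^{-3\gamma/2}\log^3N\bigr),
\]
which is at most $m_{i+1}$ for large $N$. Finally $m_{r+1}=N^\gamma$, so \eqref{eq:closing} shows that $\Pr[s_{r+1}\ge1]\le2N^{-\gamma}+o(1)$.
\end{proof}

Run the two simulators with the same permutations, sets and coins. By Lemmas \ref{lem:simulate} and \ref{lem:nocycle}, they give the same transcript with high probability. Averaging over the coins of a randomized algorithm proves part 3 of Theorem \ref{thm:main}. Parts 1 and 2 are Lemmas \ref{lem:completeness} and \ref{lem:soundness}. A tester accepts the \yes{} output with probability at least $2/3-o(1)$ and the \no{} output with probability at most $1/3+o(1)$, so it must make more than $n^{1-\delta}$ queries. This completes the proof of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:tester}

Let $A$ be a large constant depending on $d$, and put
\[
h=24d^2\phi^*,\qquad \beta=\frac{\phi^*}{Ak},\qquad \psi=Ah\log(2/\beta).
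\]
Then $\psi=O(\mu)\phi^2$. We choose $\mu_0$ so small that $\psi\le\phi^2/480$ and $h\le1/2$. If $n\le\beta^{-3}$, the tester reads the whole graph, so assume that $n>\beta^{-3}$. Call a set $S$ \emph{sparse} if it contains no isolated vertex of $G$ and $e(S,V\setminus S)\le\psi|S|$. A disjoint union of sparse sets is sparse.

The next lemma starts with the standard recursive cutting procedure (see \cite{KVV}). Its point is that the leftover vertices can be repaired at a cost of $O(\phi^*)$ edges each.

\begin{lemma}\label{lem:repair}
Suppose that $G$ has fewer than $\beta n$ isolated vertices and does not have $k+1$ disjoint sparse sets of size at least $\beta n$. Then changing at most $\phi^*dn/10$ edges gives a $(k,\phi^*)$-clusterable graph of maximum degree at most $d$.
\end{lemma}
\begin{proof}
A family of disjoint sparse sets, each smaller than $\beta n$, covers fewer than $2(k+1)\beta n$ vertices. Otherwise it could be grouped into $k+1$ sparse sets of size at least $\beta n$. Together with the isolated vertices, such a family covers at most $4\phi^*n/A$ vertices.

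Start with the set of non-isolated vertices. Whenever a part $P$ with $|P|\ge\beta n$ has a subset $S$ with $|S|\le|P|/2$ and $e(S,P\setminus S)<h|S|$, split $P$ along $S$. Each vertex is on the smaller side at most $\log(2/\beta)$ times, so at most $\psi n/A$ edges are cut. The final parts that are not sparse therefore cover at most $2n/A$ vertices. Let $P_1,\dots,P_t$ be the sparse parts of size at least $\beta n$. Then $t\le k$, each $G[P_i]$ has edge expansion at least $h$, and these parts cover all but $6n/A$ vertices.

Extend the $P_i$ to disjoint connected sets $C_i$ that cover every component of $G$ meeting some $P_i$. Put $L=\lceil1/h\rceil$, so that $2\le L\le\beta n$. By Proposition \ref{prop:trees}, divide each $C_i$ and each remaining component into connected \emph{pieces} with between $L$ and $2dL$ vertices. A component with fewer than $L$ vertices forms a piece by itself, and there are at most $4\phi^*n/A$ of these. Fix a spanning tree in every piece.

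Call a piece \emph{good} if more than half of its vertices lie in $\bigcup P_i$, and \emph{bad} otherwise. There are at most $12n/(AL)+4\phi^*n/A\le13hn/A$ bad pieces. If some $C_i$ has more bad pieces than good ones, discard $P_i$ and declare all pieces of $C_i$ bad. There are now at most $26hn/A$ bad pieces, out of at least $hn/(4d)$ pieces in all. For large $A$ we can therefore give the bad pieces distinct good \emph{partners}, so that a bad piece of a surviving $C_i$ has its partner in $C_i$.

More than half of the vertices of any tree have degree at most $2$. So each bad piece has a vertex $a$ of tree degree at most $2$ that lies in no surviving $P_i$. Delete all non-tree edges at these vertices. Then, for each bad piece, replace one tree edge $uv$ of its partner by the edges $ua$ and $av$. The degrees stay at most $d$ because $d\ge4$. At most $2d\cdot26hn/A$ edges are changed, which is at most $\phi^*dn/10$ for large $A$.

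Call a good piece together with its bad piece, if it has one, a \emph{unit}. For each surviving $i$, form a cluster from the units whose good pieces lie in $C_i$. These clusters partition $V$, and the $i$th contains $P_i$. Each of its units is connected, has at most $4dL$ vertices, and contains more than $L/2$ vertices of $P_i$.

Consider a cut of this cluster with $x$ edges. Each edge of $G[P_i]$ is either still present or subdivided inside the cluster. So one side $S$ of the cut satisfies $|S\cap P_i|\le x/h$. At most $2x/(hL)\le2x$ units lie inside $S$, and at most $x$ units meet both sides. Hence
\[
|S|\le12dLx\le\frac{24dx}{h}=\frac{x}{d\phi^*},
\]
and the cluster has inner conductance at least $\phi^*$.
\end{proof}

The tester samples $\lceil3/\beta\rceil$ vertices and rejects if one is isolated. It then runs the algorithm of Theorem \ref{thm:partition} with parameters $k,\phi,\psi$ and $\beta/d$, repeated so that its error probability is at most $1/10$.

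A $(k,\phi)$-clusterable graph has at most $k$ isolated vertices. It fails the first check with probability at most $4k/(\beta n)\le4k\beta^2\le1/10$, so it is accepted with probability at least $4/5$.

Now let $G$ be $\epsilon$-far from $(k,\phi^*)$-clusterable. If it has at least $\beta n$ isolated vertices, the first check rejects with probability at least $1-\mathrm e^{-3}$. Otherwise Lemma \ref{lem:repair} gives $k+1$ disjoint sparse sets $S$ with $\vol(S)\ge|S|\ge\beta n\ge(\beta/d)\vol(V)$, and the second check rejects with probability at least $9/10$. The query bound follows from $\psi=O(\mu)\phi^2$ and $\phi\ge\phi^*$. This proves Theorem \ref{thm:upper}.

\end{document}
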